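# Capacity drop makes tight set-membership estimation NP-hard and fixed-time throughput regions undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-membership approaches to ramp metering propagate guaranteed bounds on traffic densities. Without capacity drop, the Cell Transmission Model is monotone, and two simulations give the tightest predicted bounds. With capacity drop, a mixed-monotone embedding still gives valid bounds, but they may be loose. This paper asks whether a better method could remove the looseness. We consider a freeway stretch of identical cells with off-ramps, fixed rational parameters under a standard free-flow condition, and a discontinuous capacity drop of any size. When the last four cells are unmeasured, it is NP-hard to distinguish data that confine the state to a tiny uncongested set from data that also allow an almost completely jammed cell. On two cells with unbounded on-ramps and a metering bound above capacity, it is undecidable whether a given periodic metering plan keeps the queues bounded, from every initial condition, under a given constant demand. The latter question is decidable without capacity drop. Both hardness results concern the exact, noise-free model.

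## 1 Introduction

Ramp metering often operates with few mainline sensors. One response is to compute a set that is guaranteed to contain the traffic state, and to control that set. For the Cell Transmission Model (CTM) [2,3], Kurzhanskiy and Varaiya [4] obtain such sets from monotonicity. Capacity drop, the reduced discharge of a congested cell, destroys monotonicity.

Li and Savla [1] overcome this obstacle with a mixed-monotone embedding, on which they build their set-membership predictive controller (Set-PC). They compare controllers by *throughput region*, the set of demands under which queues stay bounded from every initial condition. They prove that their bounds contain the true state. Tightness of the bounds is observed only in simulation, and the throughput region of the competing controller is also estimated by simulation.

This raises a question. Is mixed-monotonicity only a convenient device, or does capacity drop put exact analysis out of reach? The model differs from a monotone one by a single jump per cell, so an efficient exact method might be expected on a short stretch with a small drop.

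Our main contribution is to show that this expectation fails. Fix identical cells with any parameters satisfying Assumption 1 below and with a nonzero capacity drop. The cell parameters simulated in [1] are an example.

1. Suppose the last four cells are unmeasured, and let the horizon and the metering rates be part of the input. Unless P = NP, no polynomial-time guaranteed estimator comes within a constant factor of the exact interval widths. This remains true if we also allow any fixed additive error smaller than the whole congested density range (Theorem 1 and Corollary 1).
2. On two cells, membership of a constant demand in the throughput region of a periodic open-loop plan is undecidable (Theorem 2). Without capacity drop it is decidable for any number of cells (Proposition 1).

Both results come from one mechanism. A moderately congested cell stores a small density perturbation indefinitely, and the capacity drop compares it with a threshold. Open-loop metering can schedule these comparisons and so make the freeway execute a program.

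Section 2 reviews related work, and Section 3 formulates the problems. Section 4 builds the metering instructions, Section 5 states the main results, and Section 6 concludes. All proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. Vector inequalities are componentwise, and a superscript $+$ marks an updated value. Rational inputs to algorithms are written in binary.

## 2 Literature Review

### 2.1 Set-membership estimation

Monotonicity of the CTM is established in [3] and used for guaranteed estimation in [4]. Mixed-monotonicity extends interval propagation to general systems [5]. Tight decomposition functions exist [6], but even these can give conservative reachable sets [7]. Tight intervals are available when sensitivities have constant signs [8], and a change of coordinates restores monotonicity at first-in-first-out diverges [9]. The effect of capacity drop on control performance is studied in [10]. We know of no earlier lower bound that applies to every efficient estimator for the CTM with capacity drop.

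### 2.2 Complexity of dynamical systems and queues

For piecewise affine systems, finite-horizon problems are NP-hard [11], and reachability and global stability are undecidable [12,13]. The closest results are those of Gamarnik [14] and of Gamarnik and Katz [15], who simulate counter machines by queues. In [15], stability of a multiclass priority network from a given initial state is shown to be undecidable.

We borrow the use of queues as counters from [14,15], and the treatment of arbitrary machine configurations from [13,17]. In those works the system is designed for the computation. Here the plant is a prescribed two-cell freeway, and only its inputs are chosen. The throughput region also requires control of every real initial state, including those that encode no machine configuration.

## 3 Problem formulation

### 3.1 Traffic flow dynamics

We use the model of [1] with $I$ identical cells. Cell $i$ holds $x_i\in[0,J]$ vehicles. Its on-ramp has queue $q_i\ge0$, constant demand $\lambda_i\geq 0$, and metering rate $u_i\in[0,\bar u]$.

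The parameter vector $\theta$ consists of the free-flow speed $v$, wave speed $w$, jam density $J$, capacity $C$, capacity drop rate $\alpha$, turning ratio $\beta$, and $\bar u$. Let $K=C/v$ be the critical density and $A=\alpha C$ the congested discharge. The demand function is $d(x)=vx$ for $x\le K$ and $d(x)=A$ for $x>K$. The mainline flows are $f_0=0$ and

$$f_i=\min\{d(x_i),\,w(J-x_{i+1})/\beta\}\quad(i<I),\qquad f_I=d(x_I).\tag{1}$$

With $G_i=x_i+\beta f_{i-1}-f_i$, the ramp release and the dynamics are

$$r_i=\min\{u_i,\ q_i+\lambda_i,\ J-G_i\},\qquad x_i^+=G_i+r_i,\qquad q_i^+=q_i+\lambda_i-r_i.\tag{2}$$

Ramp $i$ is *short* if $q_i+\lambda_i<u_i$. A state is *uncongested* if $x_i\le K$ for all $i$.

**Assumption 1.** The parameters are positive and rational, with $v\le1$, $w<1$, $\beta<1$, $\alpha\le1$, $\bar u>C$, and $w(J-K)\ge\beta C$.

The last inequality says that an uncongested cell never restricts its upstream neighbor, as is also assumed in [1]. Define

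$$\Delta=C-A,\qquad X=J-\beta A/w.$$

The supply term in (1) equals $A$ at density $X$, and Assumption 1 gives

$$X-K\ge\beta\Delta/w.\tag{3}$$

### 3.2 Estimation and throughput

A *plan* is a sequence of metering rates fixed in advance. The output consists of all ramp queues and the densities of the measured cells.

An *estimation instance* consists of a box of initial states, a demand, a plan $u(0),\dots,u(T-1)$, and the outputs at times $0,\dots,T$. Let $\mathcal S$ be the set of states at time $T$ consistent with these data. A *guaranteed estimator* returns a box containing $\mathcal S$. The *width* of a set is its diameter in the maximum norm.

A *fixed-time controller* is a periodic plan. Following [1], its *throughput region* is the set of $\lambda$ for which $\sup_t\|q(t)\|<\infty$ from every initial state.

The following baseline is obtained by standard arguments [3,4,19].

**Proposition 1.** *Let Assumption 1 hold.*

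*(i) If $d(x)$ is replaced by $\min\{vx,C\}$ in cells $1,\dots,I-1$, then (2) is nondecreasing in $(x,q)$. In particular, for $\alpha=1$, the trajectories of the two extreme corners of a box give the smallest box containing its reachable set.*

*(ii) For $\alpha=1$, it is decidable whether a rational demand lies in the throughput region of a rational fixed-time controller.*

## 4 Metering instructions

### 4.1 General framework

From now on $\alpha<1$. Given reference densities $\bar x(t)$ and flows $\bar f(t)$, define the reference releases and queues by

$$\bar r_i=\bar x_i^+-\bar x_i-\beta\bar f_{i-1}+\bar f_i,\qquad \bar q_i^+=\bar q_i+\lambda_i-\bar r_i.\tag{4}$$

We apply $u=\bar r$ unless stated otherwise. Information is carried by the deviations $z$ and $p$, defined by

$$x_i=\bar x_i+\beta^{i-1}z_i,\qquad q_i=\bar q_i+\beta^{i-1}p_i.$$

The reference is *at home* when every $\bar x_i$ equals $H=K+\gamma$, for a small constant $\gamma>0$. Near home all flows equal $A$, so deviations are preserved.

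Two adjustments are always available. A small constant can be added to $z_1$ in every state by changing $u_1$ for one step at home. A constant added to $p_i$ in every state can be absorbed into the total reference release of ramp $i$, which is only bookkeeping.

### 4.2 Elementary instructions

To *move* an amount between two variables means to subtract it from the first and add it to the second.

**Lemma 1.** *Let Assumption 1 hold with $\alpha<1$. There are rational $\gamma,\gamma_0>0$, depending only on $\theta$, with the following property. Suppose the reference is at home, $\|z\|_\infty,|\tau|\le\gamma_0$, $0<c\le\gamma_0$, and no ramp becomes short. Then each operation below is carried out by a plan that returns the reference home and changes no other deviation.*

- $\mathrm{Pull}_i$, *for $i<I$: move $wz_{i+1}$ from $z_{i+1}$ to $z_i$.*
- $\mathrm{Push}_i$, *for $i\ge2$: move $vz_i$ from $z_i$ to $z_{i+1}$, or discard this amount if $i=I$.*
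- $\mathrm{Gate}_i(\tau,c)$, *for $i<I$ and $wz_{i+1}\le c$: if $z_i\le\tau$, move $c-wz_{i+1}$ from $z_i$ to $z_{i+1}$. Otherwise do nothing.*
- $\mathrm{Cap}(\tau)$, *for $\tau\ge0$: move $\max\{z_1-\tau,0\}$ from $z_1$ to $p_1$.*
- $\mathrm{Flush}$, *for $I=2$: empty $z_2$ by moving the fraction $\kappa_0$ of it to $p_2$ and the rest to $z_1$, where $\kappa_0\in(0,1)$ is a rational constant.*

*The plans do not depend on $z$. Their lengths are bounded in terms of $\theta$, and their rates lie in $[0,C]$ and are rational affine functions of $(\tau,c)$. In the first three, $r=u$ throughout.*

**Example 1.** The simulations in [1] use $v=1/2$, $w=1/6$, $J=160$, $C=20$ and $\alpha=\beta=0.9$. Thus $K=40$, $A=18$ and $X=62.8$. At $x_2=62.26$ the supply is $18.1$. Cell 1 then sends $18.1$ vehicles if $x_1=39.9$, and $18$ if $x_1=40.1$. This is a gate with $c=0.1$. The downstream supply sets the size of the jump, which is why the size of the capacity drop does not matter.

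### 4.3 Lookup tables

On two cells, the instructions combine into an arbitrary lookup table. The table rounds $z_1$ to a grid and stores the rounding error in the first queue.

**Lemma 2.** *Let Assumption 1 hold with $\alpha<1$ and $I=2$. There is a rational $\varepsilon\in(0,\gamma_0)$ with the following property. Let $\delta=\varepsilon/n$ for an integer $n\geq 1$. For each integer $j\in(-n,n]$, choose rationals $\ell_j\in[-\varepsilon,\varepsilon]$, $\pi_{j1}$ and $\pi_{j2}$. Then one can compute a plan from home to home which, whenever $z_1\in((j-1)\delta,j\delta]$, $z_2=0$ and no ramp becomes short, gives*

$$z^+=(\ell_j,0),\qquad p_1^+=p_1+(z_1-j\delta)+\pi_{j1},\qquad p_2^+=p_2+\pi_{j2}.$$

*Its length and total reference releases are bounded in terms of $\theta$, $n$ and $\max|\pi_{ji}|$.*

## 5 Limits of estimation and throughput analysis

### 5.1 Set-membership estimation

**Theorem 1.** *Fix $\theta$ satisfying Assumption 1 with $\alpha<1$, an integer $I\ge4$, and a rational $\eta\in(0,J-K)$. Let the last four cells be unmeasured. It is NP-hard to distinguish estimation instances of the following two kinds:*

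*(a) every state in $\mathcal S$ is uncongested, and $\mathcal S$ has width at most $\eta$;*

*(b) $\mathcal S$ contains an uncongested state and a state with $x_{I-3}\ge J-\eta$.*

*This holds even if only one initial coordinate is uncertain and $r=u$ along every trajectory up to time $T$.*

**Corollary 1.** *In the setting of Theorem 1, fix $\rho\ge1$ and $0\le b<J-K$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time guaranteed estimator always returns a box of width at most $\rho\cdot\mathrm{width}(\mathcal S)+b$.*

**Remark 1.** The condition $r=u$ is the one under which the embedding of [1] is valid. The corollary covers every polynomial-time replacement for that embedding, whatever coordinates or set representation it uses. In Example 1, $J-K$ is 120 vehicles out of a density range of 160.

**Remark 2.** The distinction matters for control. Set-PC eventually switches to $u=\lambda$. In our instances, switching at time $T$ keeps the queues bounded in case (a). In case (b) it makes a queue diverge from some state in $\mathcal S$.

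### 5.2 Throughput regions

A *two-counter machine* [16] has a state $k\in[\bar k]$ and counters $n_1,n_2\in\mathbb N$. At each step it reads $k$ and $\chi_i=\mathbf 1\{n_i\ge1\}$. A fixed rule then gives a new state $k'$ and counter increments $\nu_i\in\{-1,0,1\}$, with $\nu_i\ge-\chi_i$. A *run* may start from any configuration $(k,n_1,n_2)$.

**Theorem 2.** *Fix $\theta$ satisfying Assumption 1 with $\alpha<1$, and let $I=2$. From any two-counter machine one can compute a rational fixed-time controller and a rational constant demand such that:*

*(i) $\lambda_1<C$ and $\beta\lambda_1+\lambda_2<C$;*

*(ii) $\lambda$ lies in the throughput region of the controller if and only if every run of the machine is bounded.*

*Consequently, no algorithm decides, given a rational fixed-time controller and a rational demand on this freeway, whether the demand lies in the controller's throughput region.*

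**Remark 3.** By (i), these demands lie strictly within the capacity constraints that define the maximal throughput region in [1]. The maximal region is thus described by two linear inequalities, while the regions of individual fixed-time controllers admit no decision procedure.

## 6 Conclusion and Future Work

Capacity drop changes which questions about the CTM can be answered algorithmically. Under Assumption 1, some conservatism is unavoidable for efficient guaranteed estimators on four cells unless P = NP, and fixed-time throughput regions are undecidable on two. This supports designs such as Set-PC, whose analysis needs valid bounds but not tight ones.

The constructions use the exact discontinuous model. Theorem 1 needs metering rates with many digits, and Theorem 2 needs long periods and precisely matched demands. We have not treated persistent noise, continuous models of capacity drop, or estimation with two or three unmeasured cells. These are natural directions for further work.

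## 7 Appendix

### 7.1 Technical Results

We use two classical facts. First, it is NP-hard to decide whether some subset of given positive integers has a given positive sum [18]. Second, it is undecidable whether a two-counter machine halts from its initial state with zero counters [16].

The next lemma adapts the mortality argument of [13]; see also [17].

**Lemma 3.** *It is undecidable whether every run of a two-counter machine is bounded.*

*Proof.* Given a machine $\mathcal M$, add two counters $B,B'$ and repeat the following stages.

1. Clear the counters of $\mathcal M$, empty $B'$ into $B$, and add one to $B$.
2. Run $\mathcal M$ from its initial state, moving one unit from $B$ to $B'$ before each step. Return to stage 1 when no unit is left. Freeze if $\mathcal M$ halts.

Each stage terminates from any configuration. If $\mathcal M$ halts from zero counters, then every run freezes, at the latest once the budget exceeds the halting time. Otherwise a run started in stage 1 is unbounded.

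Now use Minsky's encoding of the four counters as the exponents of $2,3,5,7$ in one counter, with a second counter as scratch. Each instruction becomes finitely many loops, each draining a counter, and the last loop drains the scratch counter. Before each instruction, freeze if the first counter is zero.

From any configuration, this machine freezes or reaches the start of an instruction with empty scratch and a positive first counter. It then simulates the four-counter machine, since other prime factors have no effect. ∎

### 7.2 Proof of Proposition 1

(i) The function $G_i$ is nondecreasing in $x_{i-1}$ and $x_{i+1}$. For $x_i\le K$, the flow $f_{i-1}$ does not depend on $x_i$, and $f_i$ has slope at most $v$. For $x_i>K$, the flow $f_i$ does not depend on $x_i$, and $\beta f_{i-1}$ has slope at least $-w$. At $K$, the flow $f_i$ can only jump down. Hence $G_i$ is nondecreasing in $x_i$ as well. The claim follows from

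$$x_i^+=\min\{J,\ G_i+u_i,\ G_i+q_i+\lambda_i\},$$
$$q_i^+=\max\{0,\ q_i+\lambda_i-u_i,\ q_i+\lambda_i+G_i-J\}.$$

(ii) For $\xi=(x,q)$, let $\|\xi\|=\sum_i\beta^{1-i}(|x_i|+|q_i|)$. One step changes $\|\xi\|$ by $\sum_i\beta^{1-i}\lambda_i-\beta^{1-I}f_I$, and $f_I$ is nondecreasing. The distance between ordered states therefore cannot increase. Comparing any two states with their componentwise maximum and minimum shows that the period map $\Phi$ is nonexpansive.

If $\Phi$ has a fixed point, all orbits are bounded. Conversely, let $\xi_n$ be a bounded orbit. For large $R$, the set of states with $\limsup_n\|\xi-\xi_n\|\le R$ is nonempty, compact, convex and invariant under $\Phi$. Brouwer's theorem gives a fixed point. Since $\Phi$ is piecewise affine with rational data, existence of a fixed point reduces to finitely many linear programs. ∎

### 7.3 Proof of Lemma 1

Take $\gamma$ sufficiently small in terms of $\theta$, and set $\gamma_0=w\gamma/4$. All deviations below are at most $3\gamma_0<\gamma$ in size. When $r=\bar r$, equations (2) and (4) give

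$$z_i^+=z_i+\omega_{i-1}-\omega_i,\qquad \omega_i=\beta^{1-i}(f_i-\bar f_i).\tag{5}$$

A *transit step* starts with $\bar x_1\in[H,J-\gamma]$ and $\bar x_i\in[H,X-\gamma]$ for $i\ge2$. It has $\bar f_i=A$ for all $i\in[I]$ and changes each reference density by $O(\gamma)$. All actual flows equal $A$, so $z$ is unchanged.

Each of the first four instructions uses transit steps to reach a special reference state, takes one step back into the transit range, and returns home by transit steps. Unspecified reference densities are $H$, and unspecified reference flows are $A$.

*Pull.* Use $\bar x_{i+1}=X+\gamma$ and $\bar f_i=A-w\gamma/\beta$. Supply limits $f_i$, so $\omega_i=-wz_{i+1}$. The next reference is $\bar x_{i+1}=X-\gamma$.

*Push.* Use $\bar x_i=K-3\gamma/(\beta v)$ and $\bar f_i=v\bar x_i$. The actual demand is at most $C-2\gamma/\beta$. The downstream supply, if present, is at least $C-2w\gamma/\beta$. Hence $\omega_i=vz_i$. The next references are $\bar x_i=H$ and $\bar x_{i+1}=H+\beta(\bar f_i-A)$. The latter lies in $[H,X-\gamma]$ by (3) and $w<1$.

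*Gate.* Use $\bar x_i=K-\beta^{i-1}\tau$ and $\bar x_{i+1}=X-\beta^ic/w$. The supply is $A+\beta^{i-1}(c-wz_{i+1})\ge A$. If $z_i>\tau$, the demand is $A$ and $\omega_i=0$. Otherwise the demand is $C-O(\gamma)$, so supply limits the flow and $\omega_i=c-wz_{i+1}$. The next references are $H$ and $X-\gamma$.

*Cap.* Step from $\bar x_1=J-\gamma$ to $J-\tau$, and back. By (2), the first step ends at $x_1=\min\{J,J-\tau+z_1\}$, and the excess stays on the ramp.

In all these steps, (4) gives rates within $O(\gamma)$ of $A$, $(1-\beta)A$ or $C-\beta A$. These three numbers lie in $(0,C)$.

*Flush.* Keep $\bar x_1=H$. Bring $\bar x_2$ to $X+\gamma$ by transit steps. Then raise it to $J-\gamma$ and finally to $J$, in steps of at most $\gamma$, with $\bar f_1=w(J-\bar x_2)/\beta$. Each of these steps acts as a Pull. If there are $m$ of them, put $\kappa_0=(1-w)^m$.

In the last step use $u_2=\bar r_2+\gamma$. Every state then ends at $x_2=J$, so the remaining deviation $\kappa_0z_2$ passes to $p_2$. Return along the same reference densities, now with $z_2=0$. Throughout, $u_1=\bar f_1\in[0,A]$, and $u_2$ lies within $O(\gamma)$ of $[(1-\beta)A,A]$. ∎

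### 7.4 Proof of Lemma 2

Fix a threshold $\tau$, and call a state *selected* if $z_1\le\tau$ at the start of an operation. Every operation below starts and ends with $z_2=0$. We choose a small rational $c$ depending only on $\theta$. Whenever Lemma 1 is used, its arguments and $z$ are $O(c)$, so its hypotheses hold.

**Step 1: raising the selected states.** Apply $\mathrm{Gate}_1(\tau,c)$. Selected states lose $c$ from $z_1$ and have $x_2=H+\beta c$. The others have $x_2=H$, and their trajectory in cell 2 serves as the reference. Keep $\bar x_1=H$ and $u_1=A$. Cell 1 stays congested, so cell 2 follows one of exactly two trajectories, and $f_1=A$ whenever $x_2\le X$.

One transit step brings the two densities to $K+\beta c$ and $K$. In the next step they discharge $A$ and $C$ respectively, so their gap becomes $\Delta+\beta c$. Put

$$e=2\beta c/w,\qquad Z=X+e-\Delta-\beta c,\qquad m=\max\{1,\lceil (Z-K)/(\beta A)\rceil\}.$$

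Move the lower density from $K$ to $Z$ in $m$ equal steps, the first being the step just described. That step uses $u_2=C-\beta A+(Z-K)/m$, which lies in $[0,C]$ because $Z-K>-\Delta$. Any later steps use $u_2=(1-\beta)A+(Z-K)/m$. If $m\ge2$, each increment exceeds $\beta A/2>e$, so both densities stay in $(K,X]$ at intermediate times.

The densities are now $X+e$ and $Z<X$. In the next step, selected states have $f_1=A-2c$, while the others have $f_1=A$. Selected states have therefore gained a net $c$ in $z_1$.

Use $u_2=0$ from this step on, until both densities are at most $K$. This takes finitely many steps. The upper density falls to $X+(1-w)e-(1-\beta)A<X$ at once, densities in $(K,X]$ fall by $(1-\beta)A$ per step, and $[0,K]$ is invariant.

Next hold $u_2=v(K-2\gamma)-\beta A$. Both densities remain in $[0,K]$ and converge to $K-2\gamma$. After enough steps, one step with $u_2=C-\beta A+O(\gamma)$ brings the reference home, with $|z_2|\le c/2$ in selected states. Apply Flush.

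The result adds a fixed vector $(D_0,E_0)$ to $(z_1,p_2)$ in selected states, where $c/2\le D_0\le 3c/2$. Other states are unchanged.

**Step 2: adjusting the increment.** Consider the sequences

$$\mathrm{Gate}_1(\tau,c_1),\ \mathrm{Flush}\qquad\text{and}\qquad \mathrm{Gate}_1(\tau,c_2),\ \mathrm{Push}_2,\ \mathrm{Flush}.$$

In selected states they add to $(z_1,p_2)$ the vectors

$$c_1(-\kappa_0,\ \kappa_0)\qquad\text{and}\qquad c_2\big(-v-\kappa_0(1-v),\ \kappa_0(1-v)\big).$$

These are linearly independent. Both lower $z_1$, so selected states remain selected.

Apply both sequences and then Step 1. For small fixed $c_1,c_2>0$, the total increment is some $(D,E)$ with $D>0$. Varying $c_1,c_2$ covers a neighborhood of $(D,E)$. Hence there is $\varepsilon<D/3$ such that, for $\|\zeta\|_\infty\le2\varepsilon$, a plan $\mathrm{Lift}(\tau,\zeta)$ of bounded length adds exactly $(D,E)+\zeta$ in selected states and changes nothing in the others.

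**Step 3: sweeps.** Group the states by their index $j$. A *sweep* treats the groups in increasing order, applying a Lift with threshold $j\delta$ for group $j$. Treated groups lie at or above $D-\varepsilon>\varepsilon$, so only group $j$ is selected. After each sweep we remove common constants as in Section 4.1.

In the first sweep, use $\zeta=0$ followed by $\mathrm{Cap}(D+(j-1)\delta)$. Only group $j$ exceeds this cap. After removing constants, group $j$ has $z_1=j\delta$, and $p_1$ has gained the rounding error.

In later sweeps, use any $\zeta_j\in[0,2\varepsilon]^2$ followed by $\mathrm{Cap}(D+j\delta)$. After removing constants, this keeps $z_1=j\delta$ and adds $\zeta_j$ to $p$. Up to a common constant all $\pi_{ji}$ are nonnegative, so boundedly many such sweeps add $(\pi_{j1},\pi_{j2})$.

A last sweep with $\zeta=(\ell_j-j\delta,0)$ and no Cap sets $z_1=\ell_j$. ∎

### 7.5 Proof of Theorem 1 and Corollary 1

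Leave the first $I-4$ cells and ramps empty, with zero demand, and relabel the last four as $1,\dots,4$. Take a subset-sum instance $a_1,\dots,a_n$ with target $a_0$, where $1\le a_0\le S=\sum_{j\in[n]}a_j$. Set

$$M=S+1,\quad D_j=2^jM+a_j,\quad L=2^{n+2}M,\quad \epsilon=\frac1{100n},\quad \mu=\frac{\min\{\gamma_0,\eta\}}{20L}.$$

We measure $z$ and all instruction arguments in units of $\mu$. They stay below $20L$ in size, so Lemma 1 applies. Choose $m=O(\log(nL))$ with $20L(1-\min\{v,w\})^m\le\epsilon$. A superscript $m$ denotes $m$ repetitions.

Start at home with $z_1\in[0,L]$ unknown and $z_2=z_3=z_4=0$. Let $\lambda=((A+C)/2,0,0,0)$. Give each of the four ramps the initial queue $CT$, where $T$ is the length of the plan below, so that no ramp is short.

**Conditional subtraction.** For $i\in\{1,2\}$ and $D\ge1$, let $\mathrm{Sub}_i(\tau,D)$ be the sequence

$$\mathrm{Gate}_i(\tau,D),\quad \mathrm{Gate}_{i+1}(D/2,D),\quad \mathrm{Pull}_i^m,\quad \mathrm{Push}_{i+2}^m.$$

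Suppose $|z_{i+1}|,|z_{i+2}|\le\epsilon$ beforehand, and let $b=\mathbf 1\{z_i>\tau\}$. If $b=0$, the first gate raises $z_{i+1}$ above $D/2$ and the second does nothing. If $b=1$, only the second gate acts. Thus $z_i+z_{i+1}$ falls by $b(D-wz_{i+2})$.

The Pulls and Pushes restore $|z_{i+1}|,|z_{i+2}|\le\epsilon$. So $z_i$ falls by $bD$, up to an error of $3\epsilon$. For $i=1$, $z_4$ rises by $bD$, with the same error bound. For $i=2$, $z_1$ is unchanged.

**Generating a subset.** Apply $\mathrm{Sub}_1(2^jM-1,D_j)$ for $j=n,\dots,1$, and let $b_j$ be the resulting bits. For every initial state we obtain

$$\Big|z_4-\sum_jb_jD_j\Big|\le3n\epsilon,\qquad |z_1|\le L+1.$$

Every bit string occurs. Indeed, $\sum_{k<j}D_k\le2^jM-2$ and $D_j\ge2^jM$. So the initial value $z_1=\sum_jb_jD_j$ produces the string $b$, since the errors are smaller than 1.

**Testing its sum.** Apply $\mathrm{Pull}_3^m$ and then $\mathrm{Pull}_2^m$. This moves the sum into $z_2$, with an additional error of at most $4\epsilon$, and leaves $|z_3|,|z_4|\le\epsilon$.

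Apply $\mathrm{Sub}_2(2^jM-1,2^jM)$ for $j=n,\dots,1$. At stage $j$, the error-free value is at least $2^jM$ if $b_j=1$, and at most $(2^j-2)M+S\le2^jM-2$ otherwise. The bits are therefore read correctly, and the value left is $\sum_jb_ja_j$.

Apply $\mathrm{Sub}_2(a_0+\tfrac12,M)$, which makes every sum above $a_0$ negative. The accumulated error is at most $(6n+7)\epsilon<1/4$. Call an initial state *successful* if $\sum_jb_ja_j=a_0$. Exactly the successful states now have $z_2>a_0-\tfrac12$.

Finally apply $\mathrm{Gate}_2(a_0-\tfrac12,8L)$ and $\mathrm{Pull}_1^m$. Then $z_1+4L$ lies in $[2L,6L]$ for successful states, and in $[-6L,-2L]$ for the others.

**Amplifying the answer.** Close ramps 2, 3 and 4 permanently, and use $u_1=A-\gamma+4L\mu$ for one step. Afterwards

$$x_1=K+\mu(z_1+4L),$$

where $z_1$ is the value before the step. Cells 2, 3 and 4 have each lost $(1-\beta)A>2\gamma$, so they are uncongested. They remain so because their inflows are at most $\beta C$.

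Now use $u_1=A+(J-K-\eta)/m'$ for $m'$ steps, with $m'$ large enough that $u_1\le C$. In successful states, cell 1 discharges $A$ and ends in $(J-\eta,J)$. Unsuccessful states remain uncongested and follow common affine dynamics with spectral radius $1-v<1$. They end within $\eta$ of one another if $m'$ is large in terms of $\theta$ and $\eta$.

Throughout, $r=u$. The outputs are therefore the same for all initial states, and $\mathcal S$ is the entire reachable set. The zero bit string is unsuccessful. Hence (b) holds if the subset-sum instance has a solution, and (a) holds otherwise. The plan and the outputs have polynomial size and are computable in polynomial time. This proves the theorem.

If $u=\lambda$ is used from time $T$ on, uncongested states stay uncongested with constant queues. Successful states keep $f_1=A<\lambda_1$, so $q_1$ diverges. This proves Remark 2.

For the corollary, choose $\eta$ with $(\rho+1)\eta+b<J-K$. The returned width would be below $J-K-\eta$ in case (a) and at least $J-K-\eta$ in case (b). It would therefore decide subset sum. ∎

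### 7.6 Proof of Theorem 2

One period of the plan performs one machine step. Cell 1 stores the machine state, and the queues store the counters. The plan also corrects initial states that encode no configuration.

**Step 1: constants.** With $\varepsilon$ from Lemma 2, set

$$g=\beta v\varepsilon/6,\qquad \sigma=wg/4,\qquad \delta=\varepsilon/n,$$

where $n$ is large enough that $(20\bar k+20)\delta\le\sigma/2$. For a large integer $N$, set

$$\kappa=(1-w)^{N+2},\qquad \delta'=10\delta/(1-\kappa).$$

We require $\delta'\le11\delta$ and $\kappa(\sigma+\delta')\le\delta$. Below, $O(1)$ means bounded independently of $N$. Every requirement on $N$ is a checkable rational inequality that holds for all large $N$.

**Step 2: the plan.** A period starts with $\bar x=(\varepsilon,J-2g)$ and has four parts.

*Test.* This lasts $4N$ steps. Keep $\bar x_1=\varepsilon$. Let $\bar x_2(t)=J-g$ for $N\le t<3N$, and $\bar x_2(t)=J-2g$ otherwise. Take $\bar f_1=w(J-\bar x_2)/\beta$ and $\bar f_2=A$. Apply $u=\bar r$, except at the times $t_1=N-1$ and $t_2=3N-2$, when

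$$u_1(t_1)=\bar r_1(t_1)+\delta,\qquad u_2(t_2)=\bar r_2(t_2)+\beta\delta'.$$

*Reset.* Here the reference is the trajectory from $(\varepsilon,J-2g)$ with no short ramp. First apply $u=(0,\bar u)$ for $\lceil J/(\bar u-C)\rceil$ steps. If ramp 2 is not short, this gives $x_2=J$ from every state. The reference then has $\bar x_1=\varepsilon-2wg/\beta$.

Keep $u_2=\bar u$, so that $f_1=0$, and use ramp 1 to raise $\bar x_1$ to $J-\varepsilon$. Since $x_1$ was nonnegative and cannot exceed $J$, every state now has $z_1\in(-\varepsilon,\varepsilon]$ and $z_2=0$. Bring cell 2 home as in Flush, and then lower $\bar x_1$ to $H$ in steps of at most $\gamma$. These moves preserve $z$.

Reset has a length independent of $N$. It therefore lowers each $p_i$ by at most a constant $M$.

*Table.* Apply Lemma 2. Call an index $j$ *regular* if

$$j=20k+10\chi_2+e,\qquad k\in[\bar k],\quad\chi_2\in\{0,1\},\quad e\in\{-4,\dots,5\}.$$

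This representation is unique. Put $\chi_1=\mathbf 1\{e\ge1\}$, and let $(k',\nu_1,\nu_2)$ be the machine's response to $(k,\chi_1,\chi_2)$. Set

$$\ell_j=20k'\delta,\qquad \pi_{j1}=(\max\{e,0\}+\nu_1)\delta,\qquad \pi_{j2}=10\chi_2\delta+\nu_2\delta'.$$

Every other index is an *alarm*, with $\ell_j=20\delta$ and $\pi_{j1}=\pi_{j2}=M+\delta$.

*Return.* Raise $\bar x_2$ to $J-2g$ as in the ascent of Flush. Then lower $\bar x_1$ to $\varepsilon$ with $u_1\in[0,2wg/\beta]$. Supply limits $f_1$ to $2wg/\beta$ during this descent, so $z$ is preserved.

The last three parts have total length and total reference releases $O(1)$.

**Step 3: the demand.** Let $\lambda_i$ be the total reference release of ramp $i$ in one period, divided by the period length. Then $\bar q$ is periodic, and averaging (4) over Test gives

$$\lambda_1=\frac{3wg}{2\beta}+O(1/N),\qquad \lambda_2=A-\frac{3wg}{2}+O(1/N).$$

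This proves (i) for large $N$.

During Test, $|\bar r_i-\lambda_i|\ge wg/3$ for large $N$. For ramp 1 the difference is positive exactly when $t<N$ or $t\ge3N$. For ramp 2 it is positive exactly when $N-1\le t\le3N-2$.

Choose $\bar q_i(0)$ so that $\bar q_i(t_i+1)=0$. Then $\bar q_i(0)$ and $\bar q_i(4N)$ are at least $Nwg/2-O(1)$. By the sign pattern, $\bar q_i(t)\ge wg/3>\sigma$ at all times in Test other than $t_i+1$.

From any initial state, $p_i\ge0$ at time $t_i+1$, because actual queues are nonnegative. This persists to the end of Test, since $r_i\le u_i=\bar r_i$. For large $N$, no ramp is therefore short during the remaining $O(1)$ steps. Two facts follow.

- Every period ends with $z=(20k\delta,0)$ for some $k\in[\bar k]$.
- Every period with an alarm ends with $p\ge0$.

**Step 4: one period.** Suppose a period starts with $z=(20k\delta,0)$. First assume $p_1,p_2\ge-\sigma$, and put

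$$m_1=\min\{p_1,\delta\},\qquad m_2=\min\{p_2,\delta'\}.$$

During Test, ramp $i$ releases $\bar r_i$, except at time $t_i$, when it releases $\bar r_i+\beta^{i-1}m_i$. By induction, $|z_1|\le3\sigma\le\varepsilon/2$ and $|z_2|\le\sigma<g$. Indeed, these bounds give $x_1\le K$, $K<x_2<J$, and

$$vx_1\ge v\varepsilon/2\ge3wg/\beta\ge w(J-x_2)/\beta.$$

So supply limits $f_1$, and each step acts as a Pull, which maintains the bounds.

The amount $m_2$ undergoes $N+2$ Pulls, the last being the first step of Reset. That step also returns the remainder $\kappa m_2$ to $p_2$. Table therefore reads

$$Y=20k\delta+m_1+(1-\kappa)m_2,\qquad j=\lceil Y/\delta\rceil.\tag{6}$$

If $j$ is regular, the period ends with

$$p_1^+=(p_1-m_1)+(Y-j\delta)+(\max\{e,0\}+\nu_1)\delta,\tag{7}$$
$$p_2^+=(p_2-m_2)+\kappa(m_2-\chi_2\delta')+(\chi_2+\nu_2)\delta'.\tag{8}$$

Since $\nu_i\ge-\chi_i$, we have $p_1^+>-\delta$. If $p_2\ge\delta'$, then $p_2^+\ge0$. If $p_2<\delta'$, then $p_2^+$ is within $\kappa(\sigma+\delta')\le\delta$ of $\delta'\mathbb N$.

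Now assume that some $p_i<-\sigma$. Compare with the state in which each $p_i$ is replaced by $\max\{p_i,-\sigma\}$. Its trajectory has $x_1\le K$ until Reset starts to raise cell 1. The capacity drop of cell 1 plays no role in this range, so Proposition 1(i) shows by induction that the original trajectory stays below it. The rest of Reset preserves the order of $z_1$. By (6), the comparison state reads

$$Y\le(20\bar k+11)\delta-(1-\kappa)\sigma\le0.$$

The original state therefore triggers an alarm.

In every case the period ends with

$$p_1>-\delta,\qquad p_2\ge-\delta.\tag{9}$$

**Step 5: every trajectory eventually follows a run.** By Steps 3 and 4, from the third period on, every period starts with $z=(20k\delta,0)$ and satisfies (9). Then (6) gives $-1\le j-20k\le11$. So there are no more alarms, and $k$ is read correctly.

There are two cases. If $p_2\ge\delta'$ at the start of all these periods, write $p_2=n_2\delta'+\varphi$ with $n_2=\lfloor p_2/\delta'\rfloor\ge1$. Otherwise, Step 4 gives a period starting with $p_2=n_2\delta'+\varphi$, where $n_2\in\mathbb N$ and $|\varphi|\le\delta$, and we begin there.

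In both cases put

$$\chi=\mathbf 1\{n_2\ge1\},\qquad \psi=(1-\kappa)(m_2-\chi\delta').$$

In the first case $\psi=0$. In the second, $\psi\in\{0,(1-\kappa)\varphi\}$. Thus $|\psi|<\delta$, and

$$Y=(20k+10\chi)\delta+m_1+\psi,\qquad |m_1+\psi|<2\delta.$$

Table therefore reads $\chi_2=\chi$ and $e=\lceil(m_1+\psi)/\delta\rceil$. Equations (7) and (8) become

$$p_1^+=p_1+\psi+(\max\{-e,0\}+\nu_1)\delta,\qquad p_2^+=(n_2+\nu_2)\delta'+(\varphi-\psi).\tag{10}$$

So $n_2^+=n_2+\nu_2$ and $\varphi^+\in\{\varphi,\kappa\varphi\}$, and the same description holds in all later periods. The successive values of $\psi$ have one sign, and their absolute values sum to at most $\delta$.

Let $n_1=\lceil p_1/\delta\rceil\in\mathbb N$. Modulo $\delta$, the value $p_1$ changes only by $\psi$, whose partial sums are monotone and bounded. Hence $\lceil(p_1+\psi)/\delta\rceil=n_1$ in all but finitely many periods.

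In any period where this equality holds, $e=n_1$ if $p_1\le\delta$, and $e\ge1$ if $p_1>\delta$. Thus $\chi_1=\mathbf 1\{n_1\ge1\}$, and (10) gives $n_1^+=n_1+\nu_1$. After finitely many periods, $(k,n_1,n_2)$ follows a run of the machine exactly.

**Step 6: conclusion.** Queues change by a bounded amount within a period. If every run is bounded, Step 5 shows that the queues are bounded from every initial state.

Conversely, given any configuration $(k,n_1,n_2)$, start with $z=(20k\delta,0)$ and $p=(n_1\delta,n_2\delta')$. Then $\psi=0$ in every period, and the trajectory reproduces the run from that configuration. An unbounded run gives unbounded queues. This proves (ii), and undecidability follows from Lemma 3. ∎
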